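# A Mixed Integer Linear Programme over a Cone in Normal Form: A Correction and Short Proof of the General Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williams expressed the optimum of a mixed integer linear programme over a cone as the minimum of a determinant over finitely many correction terms, subject to a triangular system of congruences. His theorem concerns models in Modified Hermite Normal Form with integer coefficients, a pointed, dual feasible cone and a unique LP optimum. As printed it is false: the domains and some of the congruences need correcting. We prove the corrected theorem under the same hypotheses, for any division of the variables into integer and real ones. No variable is projected out. The congruences come from 2 × 2 unimodular matrices, and the domains from the lexicographically least feasible point.

## 1 Introduction

A linear programme (LP) over a pointed, dual feasible cone is solved at the apex. If some variables must be integer, the optimum generally lies away from the apex, and the problem is to find the surplus which it leaves in each constraint.

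Gomory [5] treated these surpluses as the variables of a problem over a finite Abelian group, and Johnson [6] studied the mixed case. Williams [7] obtained the value function of a pure integer programme over a cone from a Modified Hermite Normal Form (MHNF). In Theorem 6 of [8] he used this form to state an explicit solution in determinants. His argument rests on five preliminary theorems, covering Fourier–Motzkin elimination and the Generalised Chinese Remainder Theorem, followed by an induction through the projected models. Projection for general programmes is developed in Williams [9] and in Williams and Hooker [10].

Theorem 6 of [8] cannot be proved as printed; Section 2 gives counterexamples. We prove a corrected version, Theorem 4 below, and list the changes after it. The proof uses no result of [7–10]. We take the correction terms to be the surplus variables from the outset. Integrality and optimality can then be handled separately, and no intermediate models arise.

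We keep the model names of [8], but drop the primes. The model in MHNF is

$$\mathbf{M2}:\quad \text{Min } z\quad\text{subject to}\quad z\ge cx_1,\quad Ax\ge b,\quad x_j\in\mathbb Z\ (j\in J_1),\quad x_j\in\mathbb R\ (j\in J_2),$$

where $J_1,J_2$ partition $\{1,\dots,n\}$ and

$$A=\begin{pmatrix}a_{11}&-a_{12}&0&\cdots&0\\-a_{21}&a_{22}&-a_{23}&\cdots&0\\ \vdots&&&\ddots&\vdots\\-a_{n-1,1}&\cdots&&a_{n-1,n-1}&-a_{n-1,n}\\-a_{n1}&\cdots&&-a_{n,n-1}&a_{nn}\end{pmatrix}.$$

All coefficients are integers, with $c>0$, $a_{ii}>0$ and $a_{ij}\ge0$. We set $a_{n,n+1}=0$.

Like Theorem 6 of [8], our theorem is about **M2**. For the reduction of a pure integer model to this form see [7]. We do not claim that every mixed model can be so reduced, since column operations need not preserve mixed integrality conditions.

As in [8], we assume throughout that the cone is pointed and dual feasible, and that the LP optimum is unique. Thus $A$ is non-singular, and the row vector $y$ defined by $yA=(c,0,\dots,0)$ is non-negative. If $Ax=b+u$ then $cx_1=yb+yu$, so uniqueness means that **every entry of $y$ is positive**.

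The first theorem is a standard fact about M-matrices (Fiedler and Pták [4]). We include a proof for completeness.

**Theorem 1** *Every principal minor of $A$ is positive.*

**Proof.** Let $B$ be a principal submatrix, and suppose $(B+tI)v=0$ with $t\ge0$. Put $p_j=|v_j|$ on the indices of $B$, and $p_j=0$ elsewhere. Then $a_{ii}p_i\le\sum_{j\ne i}a_{ij}p_j$ for every $i$, that is, $Ap\le0$. But $yAp=cp_1\ge0$ and $y>0$. Hence $Ap=0$, and so $v=0$. The polynomial $\det(B+tI)$ therefore has no root $t\ge0$. It is positive for large $t$, and hence at $t=0$. ∎

Let $A_i$ be the leading $i\times i$ submatrix of $A$ and let $D_i=\det A_i$, with $D_0=1$. Let $\delta$ be the principal minor on $J_2$, with $\delta=1$ if $J_2$ is empty. Write $e_i$ for the $i$th unit vector.

Let $w^i$ be the last column of the adjugate $\operatorname{adj}A_i$, so that $A_iw^i=D_ie_i$. The last column of $A_{i+1}$ has just one possibly non-zero entry above the diagonal. Expanding the cofactors along that column gives

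$$w^1=(1),\qquad w^{i+1}=(a_{i,i+1}w^i,\ D_i).$$

In particular $w^i\ge0$, and its last entry is $D_{i-1}>0$.

Let $g_i$ be the gcd of the entries of $w^i$ in positions belonging to $J_1$, or $0$ if there are none. Then $g_i>0$ for $i\in J_1$. For $1\le i<n$ we have

$$g_{i+1}=\begin{cases}\gcd(a_{i,i+1}g_i,\ D_i)&\text{if } i+1\in J_1,\\ a_{i,i+1}g_i&\text{if } i+1\in J_2.\end{cases}$$

Choose any integers $\lambda_i,\mu_i$ with

$$\lambda_i\,a_{i,i+1}g_i+\mu_iD_i=g_{i+1},$$

taking $(\lambda_i,\mu_i)=(1,0)$ when $i+1\in J_2$. Define row vectors by

$$\ell^1=(g_1),\qquad \ell^{i+1}=(\lambda_i\ell^i,\ \mu_i).$$

By induction, $\ell^iw^i=g_i$. Finally, set $g_{n+1}=D_n$.

For $r\in\mathbb R^n$ write $r^i=(r_1,\dots,r_i)^T$, and consider the congruences

$$K_i(r):=\begin{vmatrix}\ell^i&0\\A_i&r^i\end{vmatrix}\equiv0\pmod{g_{i+1}}.\tag{$C_i$}$$

A real number is congruent to $0$ when it is an integer multiple of the modulus.

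The next theorem says that these congruences express the integrality conditions exactly. The $2\times2$ matrix in its proof is the familiar Euclidean step used in computing Hermite normal forms (see Bradley [1]).

**Theorem 2** *Let $x\in\mathbb R^n$ and $r=Ax$. Then $x_j\in\mathbb Z$ for all $j\in J_1$ if and only if $(C_i)$ holds for $i=n$ and for every $i\ge1$ with $i+1\in J_1$.*

**Proof.** Put $x^i=(x_1,\dots,x_i)^T$, $s_i=\ell^ix^i$ and $x_{n+1}=0$. The first $i$ rows of $r=Ax$ read $r^i=A_ix^i-a_{i,i+1}x_{i+1}e_i$. Expanding the bordered determinant gives

$$(-1)^{i+1}K_i(r)=\ell^i(\operatorname{adj}A_i)\,r^i=D_is_i-a_{i,i+1}g_i\,x_{i+1}.$$

So, if $i+1\in J_1$,

$$\begin{pmatrix}(-1)^{i+1}K_i(r)/g_{i+1}\\ s_{i+1}\end{pmatrix}=\begin{pmatrix}D_i/g_{i+1}&-a_{i,i+1}g_i/g_{i+1}\\ \lambda_i&\mu_i\end{pmatrix}\begin{pmatrix}s_i\\x_{i+1}\end{pmatrix}.$$

This matrix has integer entries and determinant $1$. Hence

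$$s_i\in\mathbb Z\text{ and }x_{i+1}\in\mathbb Z\iff (C_i)\text{ holds and }s_{i+1}\in\mathbb Z.$$

If instead $i+1\in J_2$, then $s_{i+1}=s_i$.

The integrality condition on $x_1$, if any, is equivalent to $s_1\in\mathbb Z$, because $s_1=x_1$ when $1\in J_1$ and $s_1=0$ otherwise. Applying the above for $i=1,\dots,n-1$ exchanges all the integrality conditions for the stated congruences with $i<n$, together with $s_n\in\mathbb Z$. This last condition is $(C_n)$, since $K_n(r)=\pm D_ns_n$. ∎

It remains to confine the surpluses to finite domains. Bounding a surplus by subtracting a lattice vector goes back to Gomory [5]. Least solutions of systems with this sign pattern were studied by Cottle and Veinott [3] and, for integer variables, by Chandrasekaran [2].

**Theorem 3** ***M2** has an optimal solution whose surplus vector $u=Ax-b$ satisfies*

$$u_i=0\quad(i\in J_2),\qquad u_i\in\{0,\tfrac1\delta,\tfrac2\delta,\dots\}\ \text{ and }\ u_i<D_i/g_i\quad(i\in J_1).\tag{U}$$

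**Proof.** The integer point $t(\operatorname{adj}A)(1,\dots,1)^T$ is feasible for large integers $t$. Since $cx_1=yb+yu$ with $y>0$ and $u\ge0$, an upper bound on $x_1$ bounds $u$, and hence $x$. The feasible set is closed, so we may minimise $x_1,x_2,\dots,x_n$ in turn. The resulting point $x$ is optimal, and $x-d$ is infeasible for every non-zero $d\ge0$.

If $i\in J_2$, take $d=(u_i/a_{ii})e_i$. Then $Ad\le u$, so $x-d$ is feasible. Hence $u_i=0$.

If $i\in J_1$, take $d=(w^i/g_i,0,\dots,0)$. This vector is non-negative, non-zero and integer on $J_1$. The entries of $Ad$ are $0$ before position $i$, $D_i/g_i$ at position $i$, and non-positive after it. If $u_i\ge D_i/g_i$, then $x-d$ would be feasible. Hence $u_i<D_i/g_i$.

The rows in $J_2$ now form a system of equations for the real variables, with determinant $\delta$ and integer right-hand side. By Cramer's rule $\delta x$ is integer, and so is $\delta u$. ∎

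We can now give the general solution.

**Theorem 4** *Let **M2** have integer coefficients, a pointed, dual feasible cone and a unique LP optimum. Its optimal value is that of the following problem, in which $u$ ranges over a finite set.*

**M3**: *Min $z$ subject to*

$$D_n\,z\ \ge\ -c\,(-1)^n\begin{vmatrix}-a_{12}&0&\cdots&0&b_1+u_1\\a_{22}&-a_{23}&\cdots&0&b_2+u_2\\\vdots&&&&\vdots\\-a_{n2}&-a_{n3}&\cdots&a_{nn}&b_n+u_n\end{vmatrix},\tag{1}$$

$$K_i(b+u)\equiv0\pmod{g_{i+1}}\qquad\text{for } i=n \text{ and for every } i\ge1 \text{ with } i+1\in J_1,$$

*and the domain conditions* (U).

*Every optimal $u$ gives an optimal solution of **M2**, namely*

$$x_j=\det(A\text{ with column }j\text{ replaced by }b+u)/D_n .$$

**Proof.** Let $x$ and $u$ be related by $Ax=b+u$. Moving the last column of the determinant in (1) to the front, Cramer's rule shows that the right-hand side is $cD_nx_1$. As $D_n>0$, (1) says exactly that $z\ge cx_1$.

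(i) If $(z,u)$ is feasible for **M3**, then $(z,x)$ is feasible for **M2**, by $u\ge0$ and Theorem 2.

(ii) The optimal solution of **M2** supplied by Theorem 3 gives a feasible solution of **M3** with the same $z$, again by Theorem 2.

The two minima are therefore equal. The formula for $x_j$ is Cramer's rule. ∎

In the pure integer case all of $(C_1),\dots,(C_n)$ are imposed. Also $\delta=1$, and $g_i$ divides $D_i$ because $A_iw^i=D_ie_i$. The domains are then simply $u_i\in\{0,1,\dots,D_i/g_i-1\}$.

Inequality (1), the rule $u_i=0$ for real variables and, in the pure integer case, the first two congruences are those of [8]. The corrections are as follows.

1. **Domains.** The printed upper limit is $D_i/D_{i-1}-1$. The divisor must be $g_i$. This agrees with the limits for $u_1$ and $u_2$ obtained in the course of the argument in [8].

2. **Real variables.** The correction terms may be fractional, and the gcds are taken over integer positions only. The congruence belonging to an integer variable $x_j$ is $(C_i)$, where $i$ is the last index before the next integer variable, or $n$ if there is none. It still involves only $u_1,\dots,u_j$, since $u_{j+1}=\dots=u_i=0$. A congruence preceding the first integer variable has $\ell^i=0$ and is vacuous.

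3. **Later congruences.** From the third congruence onwards, the printed border is $(0,\dots,0,\lambda_{i-1},\mu_{i-1})$. It must be $(\lambda_{i-1}\ell^{i-1},\mu_{i-1})$, with the multipliers and moduli defined above.

## 2 Numerical Examples

In all the examples $c=1$. We begin with the pure integer model solved in [8], whose MHNF is

$$A=\begin{pmatrix}6&-2&0\\-2&1&-1\\-2&-10&36\end{pmatrix},\qquad b=\begin{pmatrix}13\\2\\3\end{pmatrix}.$$

Here $(D_1,D_2,D_3)=(6,2,8)$ and $(g_1,g_2,g_3,g_4)=(1,2,2,8)$. Taking $\lambda_i=1$ and $\mu_i=0$, **M3** reduces to minimising $z$ subject to

$$8z\ge488+26u_1+72u_2+2u_3,$$

$$u_1\equiv1\pmod 2,\qquad u_1+u_3\equiv0\pmod4,$$

$$u_1\in\{0,\dots,5\},\qquad u_2=0,\qquad u_3\in\{0,\dots,3\}.$$

The candidates $u=(1,0,3)$, $(3,0,1)$ and $(5,0,3)$ give $z=65$, $71$ and $78$. The optimum is $65$, as found in [8], and is attained at $x=(65,188,56)$ in the MHNF variables.

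The remaining examples show that the printed theorem fails in each of the three respects listed. They satisfy all the hypotheses of [8], including its optional normalisation $a_{ii}>a_{ij}$ for $j\ne i$, $i<n$.

**Domains.** Let both variables be integer, with

$$A=\begin{pmatrix}2&-1\\-3&3\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad y=(1,\tfrac13).$$

Inequality (1) is $3z\ge1+3u_1+u_2$. The optimum is $z=1$, at $x=(1,2)$ and $u=(0,2)$. The printed upper limit for $u_2$ is $\tfrac12$. Whichever way this is rounded, no permitted $u$ makes the bound on $z$ an integer. Theorem 4 allows $u_2\in\{0,1,2\}$.

**Real variables.** Keep these data, but let $x_1$ be real. The optimum is $z=\tfrac12$, at $x=(\tfrac12,1)$, whereas integer correction terms can give only multiples of $\tfrac13$. Theorem 4 gives $u_1=0$, $u_2\in\{0,\tfrac12,1\}$ and $2(1+u_2)\equiv0\pmod3$. Thus $u_2=\tfrac12$ and $z=\tfrac12$.

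Now let $x_1$ be integer and $x_2$ real. The only printed congruence has modulus $\gcd(2,1)=1$, so the printed theorem gives $z=\tfrac13$, which is not an integer. Theorem 4 imposes $1+3u_1\equiv0\pmod3$, giving $u_1=\tfrac23$ and $z=1$.

**Later congruences.** Let all the variables be integer, with

$$A=\begin{pmatrix}2&-1&0\\0&2&-1\\0&0&2\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad y=(\tfrac12,\tfrac14,\tfrac18).$$

The first two moduli are $1$. At $u=0$ the third printed determinant vanishes for any multipliers, because its first column is twice its last. The printed theorem thus gives $z=\tfrac12$, although the optimum is $1$. With $\ell^3=(1,0,0)$, Theorem 4 imposes $4+4u_1+2u_2+u_3\equiv0\pmod8$, and gives $z=1$.

## 3 A Geometrical Interpretation

The equation $Ax=b+u$ moves each facet of the cone inwards and places $x$ at the new apex. The congruences select the moves for which this apex meets the integrality conditions.

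To see the domains, take a feasible point and $i\in J_1$. Hold fixed both the first $i-1$ surpluses and the coordinates $x_{i+1},\dots,x_n$. This leaves a line with direction $(w^i,0,\dots,0)$. The points on it which meet the integrality conditions are spaced by the vector $(w^i/g_i,0,\dots,0)$.

One step down this line uses up $D_i/g_i$ of the $i$th surplus. It reduces no other surplus and does not increase the objective. At the lexicographically least feasible point no such step is possible, so the $i$th surplus is less than $D_i/g_i$. For a real variable one can slide along its own axis until its constraint is tight, which is why its correction term is zero.
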